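# Optimizing Watermarks for Language Models that Learn in Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimal watermarks for large language models (LLMs) are derived one token at a time, as if a watermark had no effect on later predictions. This paper asks what is optimal when the model infers its temperature from the text so far. For a stylized model of this kind, we determine the asymptotic trade-off between green-list rate and perplexity, both for open-ended texts and for texts of known length. Only the perplexity-neutral points of the token-level trade-off can be sustained. The standard KGW watermark, however weak, drives the model to the uniform distribution. The token-wise optimal OPT watermark can instead drive its entropy to zero. This has positive probability if the OPT threshold is below $\beta_c\approx1.505$, and probability zero if it is above. The constant does not depend on the vocabulary size, the green-list fraction or the density of the logits.

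## 1. Introduction

A watermark lets a detector recognize text that was generated by an LLM. In the scheme of Kirchenbauer et al. (2023), called KGW, a secret key marks part of the vocabulary as green at each position. The generator favors green tokens and the detector counts them.

Favoring green tokens affects text quality. Wouters (2024) posed this *test-text trade-off* as an optimization problem over watermarks that rescale the green and red lists. Its solution, OPT, forces a green token whenever the expected increase in surprisal per extra green token, $B$, is at most a threshold $\beta$. Since $B$ can be negative, there is a threshold at which OPT produces extra green tokens at no expected cost.

That derivation assumes that expectations are unaffected by the changes a watermark makes to the prefix. The assumption is doubtful for long texts, in which the entropy of an LLM drifts, in a direction that depends on the sampler (Basu et al., 2021). One possible mechanism is in-context learning: a model that has read surprising text expects more of it. The quantity $B$ then plays two roles. It is the price of a green token, and it is evidence from which the model learns. *What is the optimal watermark when the model learns from the damage that the watermark does?*

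**Our contribution.** We answer this question for an LLM that estimates a single parameter, its temperature, from the prefix.

- For **open-ended texts**, the best green-list rate at a given perplexity is that of the cost-free OPT watermark at the corresponding temperature. A feedback version of OPT attains it.
- For **texts of known length**, the best rate is the smallest solution of an explicit differential equation. At low perplexity it is strictly higher.
- For **KGW and OPT** with fixed parameters, we determine the possible long-run outcomes and find a universal critical threshold for OPT.

To our knowledge, these are the first exact trade-offs between green-list rate and perplexity that include the effect of a watermark on later predictions. All proofs are in the appendices.

## 2. Watermarks for LLMs that Learn in Context

The vocabulary $\mathcal V$ has $N\ge2$ tokens. At position $t$, the LLM proposes a distribution $p_t$ and the key supplies a green list $\mathcal G_t$ of size $\gamma N\in\{1,\dots,N-1\}$. Let $\Gamma_t=p_t(\mathcal G_t)$. Following Wouters (2024), a watermark chooses a *shift* $\Delta_t\in[0,1-\Gamma_t]$ and samples the token $V_t$ from

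$$
\tilde p_t(v)=p_t(v)\times\begin{cases}1+\Delta_t/\Gamma_t & \text{if } v\in\mathcal G_t,\\ 1-\Delta_t/(1-\Gamma_t)& \text{if } v\notin\mathcal G_t.\end{cases}
$$

This raises the probability of a green token by $\Delta_t$ and the expected surprisal by $\Delta_tB_t$, where

$$
B_t=-\frac1{\Gamma_t}\sum_{v\in\mathcal G_t}p_t(v)\log p_t(v)+\frac1{1-\Gamma_t}\sum_{v\notin\mathcal G_t}p_t(v)\log p_t(v).
$$

The hard watermark has $\Delta=1-\Gamma$. The KGW and OPT watermarks have

$$
\Delta_{\rm KGW}=\frac{\Gamma(1-\Gamma)(e^\delta-1)}{1+(e^\delta-1)\Gamma},\qquad \Delta_{\rm OPT}=(1-\Gamma)\,\mathbf 1\{B\le\beta\}.
$$

If a text of length $T$ contains $N_g$ green tokens, its test quality and text quality are measured by

$$
g_T=\frac{N_g}{T}-\gamma,\qquad \log{\rm PPL}_T=-\frac1T\sum_{t=1}^T\log p_t(V_t).
$$

### 2.1 The Language Model

Call the distance of a token's logit below the largest logit its *energy* $e_t(v)$, and scale the energies to lie in $[0,1]$. At inverse temperature $\theta_t$,

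$$
p_t(v)\propto\exp(-\theta_te_t(v)).
$$

We make two assumptions throughout.

1. The pairs $(e_t,\mathcal G_t)$ are identically distributed, and each is independent of the past. The green list is uniformly distributed and independent of $e_t$.
2. Sort the energies as $0=e_{(1)}\le\dots\le e_{(N)}$. Then $(e_{(2)},\dots,e_{(N)})$ has a continuous density on $\{0\le x_2\le\dots\le x_N\le1\}$ that is positive where $x_N<1$.

For example, the second assumption holds for i.i.d. logits with a positive continuous density on $[0,1]$. The shift $\Delta_t$ may depend on the past, on $(e_t,\mathcal G_t)$ and on private randomness.

Let $u(\theta)$ be the expected energy of a token sampled without watermark. It decreases strictly from $\bar m=u(0)$ to $u(\infty)=0$. The LLM estimates its temperature by matching $u$ to the average energy of what it has read:

$$
m_t=\frac{t_0m_0+\sum_{s=1}^te_s(V_s)}{t_0+t},\qquad \theta_t=\theta(m_{t-1}).
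$$

Here $\theta(m)=u^{-1}(m)$ for $m\le\bar m$, and $\theta(m)=0$ otherwise. The numbers $t_0\ge1$ and $m_0\in(0,\bar m)$ represent the prompt and the model's prior belief. The limit $t_0\to\infty$ switches learning off and recovers the setting of Wouters (2024). Without a watermark, $m_t$ is a martingale until it reaches $\bar m$. For large $t_0$ it therefore stays near $m_0$ with high probability.

Let $H(m)$ be the expected entropy of $p_t$ at inverse temperature $\theta(m)$. This is an increasing bijection from $(0,\bar m)$ to $(0,\log N)$. We write $\mathrm E_h$ for the expectation over one pair $(e,\mathcal G)$ at the temperature where $H=h$.

## 3. Optimizing Watermarks under Feedback

We first express perplexity in terms of the state of the model. Let $\tilde{\mathrm E}$ denote expectation under the watermark. Let $\Delta\log{\rm PPL}$ be the change in expected log-perplexity that the watermark causes.

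**Proposition 1.** *For every watermark, $\log{\rm PPL}_T-H(m_T)\to0$ almost surely. The convergence in probability is uniform over watermarks. Moreover, for fixed $R$ and $m_0$, uniformly over watermarks and $T\le Rt_0$,*

$$
\Delta\log{\rm PPL}=\frac1T\sum_{t=1}^T\frac{t_0+T}{t_0+t}\,\tilde{\mathrm E}[\Delta_tB_t]+O(1/t_0).\tag{1}
$$

In the corresponding formula of Wouters (2024), all weights equal one. This is accurate for $T\ll t_0$. In longer texts, early damage is paid for repeatedly: at $T=10t_0$ with $t_0$ large, the average weight is about $2.6$.

### 3.1 Open-Ended Texts

At entropy $h$, the expected shift and cost of OPT for one token are

$$
S_\beta(h)=\mathrm E_h[(1-\Gamma)\mathbf 1\{B\le\beta\}],\qquad C_\beta(h)=\mathrm E_h[(1-\Gamma)B\,\mathbf 1\{B\le\beta\}].
$$

There is a unique *neutral threshold* $\beta^*(h)>0$ at which the cost is zero (Appendix A.2). Let

$$
F(h)=S_{\beta^*(h)}(h).
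$$

We define the *thermostat* watermark with target $h$ as follows. At position $t$, it forces a green token if the mean green energy exceeds the mean red energy, both under $p_t$, by at most $\tau_t$. Otherwise it applies no shift. It chooses $\tau_t\in[0,1]$ from the past, so as to bring the expected energy of $V_t$ as close as possible to $H^{-1}(h)$. For $\theta_t>0$, this is OPT with threshold $\theta_t\tau_t$.

**Theorem 2.** *Let $0<h<\log N$. The following statements hold almost surely.*

1. *Under the thermostat with target $h$, $\log{\rm PPL}_T\to h$ and $g_T\to F(h)$.*
2. *Under any watermark, if $\log{\rm PPL}_T$ has a limit $h_\infty\in(0,\log N)$, then $\limsup g_T\le F(h_\infty)$.*
3. *Under any watermark, if $\limsup\log{\rm PPL}_T\le h$, then $\liminf g_T\le\sup_{h'\le h}F(h')$.*

Each token-level Pareto curve thus contributes a single point to the long-run trade-off, namely its neutral point. The third statement shows that letting the temperature oscillate cannot give a better guarantee for all large $T$.

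### 3.2 Texts of Known Length

A watermark that knows $T$ can let the temperature drift toward the end of the text. Define $W(h)$ as the supremum of all $g$ for which there are watermarks, one for each $T$, such that $\log{\rm PPL}_T\to h$ in probability and $\mathrm P[g_T\ge g]\to1$.

**Theorem 3.** *$W$ is the smallest locally Lipschitz function on $(0,\log N)$ that satisfies*

$$
W(h)=\mathrm E_h\big[(1-\Gamma)\,(1-W'(h)B)^+\big]\tag{2}
$$

*for almost every $h$. It is also the smallest such function if "$=$" is replaced by "$\ge$".*

Where $W'(h)>0$, the right-hand side equals $\max_\beta\{S_\beta(h)-W'(h)C_\beta(h)\}$, with the maximum at $\beta=1/W'(h)$. Geometrically, the tangent to $W$ at $h$ touches the token-level Pareto curve $\beta\mapsto(h+C_\beta(h),S_\beta(h))$.

## 4. Comparing Watermarks in Long Texts

We say that the model *melts* if $\log{\rm PPL}_T\to\log N$, in which case $p_t$ tends to the uniform distribution. It *freezes* if $\log{\rm PPL}_T\to0$.

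### 4.1 The KGW Watermark

**Theorem 4.** *Under KGW with any $\delta>0$, the model melts almost surely.*

A small $\delta$ or a long prompt can therefore only postpone the loss of text quality.

### 4.2 The OPT Watermark

Let $\kappa=\gamma(1-\gamma)N/(N-1)\le\frac12$ be the probability that one given token is green and another is red. Define

$$
L(\beta)=\int_{-\infty}^\beta\log(1+e^x)\,dx,\qquad J(\beta)=\beta L'(\beta)-L(\beta)=\int_{-\infty}^\beta\frac{x\,dx}{1+e^{-x}}.
$$

On $[0,\infty)$, the function $J$ increases from $-\pi^2/12$ to $\infty$. Its zero is $\beta_c\approx1.505$. Let $\beta_{\max}=\sup_h\beta^*(h)$.

**Theorem 5.** *We have $\beta^*(h)\to\beta_c$ as $h\to0$, and $\beta_c\le\beta_{\max}<\infty$. Under OPT with $\beta>0$, $\log{\rm PPL}_T$ almost surely has a limit $h_\infty$, with the following properties.*

1. *If $\beta<\beta_c$, the model freezes with positive probability. On that event, both $g_T$ and $\log{\rm PPL}_T$ equal $T^{-\alpha+o(1)}$, where $\alpha=-6\kappa J(\beta)/\pi^2$.*
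2. *If $\beta>\beta_c$, the model freezes with probability zero.*
3. *The model melts with positive probability, and almost surely if $\beta>\beta_{\max}$.*
4. *If the model neither freezes nor melts, then $\beta^*(h_\infty)=\beta$ and $g_T\to F(h_\infty)$. This has positive probability if $\beta_c<\beta<\beta_{\max}$.*

In the last case, the model adjusts its own temperature until OPT is cost-free. OPT then attains the bound in the second statement of Theorem 2. The interval $(\beta_c,\beta_{\max})$ is nonempty for some logit distributions and empty for others (Appendix C.2). Unlike the thermostat, no fixed positive threshold is safe with probability one.

### 4.3 The Value of Knowing the Length

At low perplexity, both trade-offs become independent of the logit distribution.

**Theorem 6.** *Let $\beta_\kappa$ solve $L(\beta_\kappa)=\pi^2/(6\kappa)$. Then*

$$
\lim_{h\to0}\frac{F(h)}h=\frac{6\kappa}{\pi^2}\log(1+e^{\beta_c})\;<\;\frac1{\beta_\kappa}=\lim_{h\to0}\frac{W(h)}h.
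$$

The first slope is about $1.037\kappa$. For $\gamma=1/4$ and a large vocabulary, the two slopes are about $0.194$ and $0.264$. Knowing the length then yields 36% more excess green tokens.

## 5. Related Work

The shift functions, the quantity $B$ and the token-level optimality of OPT are due to Wouters (2024). Cai et al. (2024) optimize against a KL cost and adapt the watermark strength online. Gloaguen et al. (2026) solve perplexity-constrained problems for general token scores and unrestricted reweightings. They name the restriction to the token level as a limitation. Theorems 2 and 3 lift that restriction for shift functions, in the model of Section 2.

Effects on later tokens have been studied in other forms. Huang et al. (2025) model them in steganography by a constrained Markov decision process. Ye et al. (2026) identify prefix drift as a source of hallucinations under watermarking.

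Without watermarks, entropy drift was documented by Braverman et al. (2020) and Cao et al. (2025). Basu et al. (2021) observed perplexity drifting in both directions and introduced feedback control of perplexity, an idea that the thermostat borrows.

The closest dynamical results concern retraining on generated data. Marchi et al. (2024) show that a fixed sampling temperature leads to collapse or to uniform output. Jangjoo et al. (2025) study entropy in exponential families that are refitted to their own samples. In our setting the drift is caused by the watermark, and under OPT its sign depends on the state.

Our convergence argument follows Hill et al. (1980). The proof of Theorem 3 uses the dynamic programming and smoothing methods of optimal control (Bardi and Capuzzo-Dolcetta, 1997).

## 6. Conclusion and Discussion

For a model that learns its temperature in context, the token-level cost of a watermark is the rate at which entropy changes per unit of $\log t$. A watermark that holds the perplexity steady must therefore be cost-free on average. The remaining design choice is the temperature at which to hold the model.

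The model is stylized. Its logits are independent across positions, it learns one parameter, and it never reuses a green list. Perplexity is measured by the generating model itself. We have run no experiments, so the size of these effects in real LLMs is unknown. Equation (1) suggests a test: watermark only the start of a text and measure the entropy of the continuation.

Two questions remain open within the model. We have not decided whether OPT can freeze at $\beta=\beta_c$ exactly. Also, Theorem 3 identifies the optimal value but gives no explicit schedule that attains it.

## Appendix A. The objectives and the dynamics

Write $n_t=t_0+t$, $X_t=e_t(V_t)$, $M_t=n_tm_t$ and $Y_t=\mathbf 1\{V_t\in\mathcal G_t\}$. Angle brackets denote averages under $p$, conditioned on a list if one is indicated. Put

$$
b=\langle e\rangle_{\mathcal G}-\langle e\rangle_{\mathcal V\setminus\mathcal G}\in[-1,1].
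$$

Then $B=\theta b$ and $(1-\Gamma)b=\langle e\rangle_{\mathcal G}-\langle e\rangle$. Let $\tilde{\mathrm E}_t$ denote expectation given the history before position $t$. We have $m_t-m_{t-1}=(X_t-m_{t-1})/n_t$ and

$$
\tilde{\mathrm E}_t[Y_t]=\gamma+\tilde{\mathrm E}_t[\Delta_t],\qquad \tilde{\mathrm E}_t[X_t-m_{t-1}]=\tilde{\mathrm E}_t[\Delta_tb_t]-(m_{t-1}-\bar m)^+.\tag{3}
$$

We use the following standard facts about martingales with bounded increments. They are $O(\sqrt T)$ in $L^2$ and $O(\sqrt T\log T)$ almost surely. If the increments are divided by $n_t$, their sum converges almost surely.

The letter $K$ denotes a positive constant that may change from line to line. The density $f$ of $e_{(2)}$ is continuous, with $f(0)>0$.

### A.1 Proof of Proposition 1

Let $A(\theta)=\mathrm E\log\sum_ve^{-\theta e(v)}$. Then $A'=-u$ and $H(m)=\theta(m)m+A(\theta(m))$. Hence $H'(m)=\theta(m)$, and $H$ is concave.

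Each $e_{(i)}$ with $i\ge2$ has a bounded density, so $u(\theta)\le K(1+\theta)^{-2}$. Also,

$$
-u'(\theta)=\mathrm E\,{\rm Var}_p(e)\ge N^{-2}\,\mathrm E\big[e_{(2)}^2e^{-\theta e_{(2)}}\big]\ge K^{-1}(1+\theta)^{-3}.
$$

It follows that $|\theta'(m)|\le Km^{-3/2}$ for $m\ne\bar m$. Define $r_t\ge0$ by

$$
n_t\big(H(m_t)-H(m_{t-1})\big)=\theta_t(X_t-m_{t-1})-r_t.\tag{4}
$$

Since $m_t\ge m_{t-1}/2$, Taylor's theorem gives

$$
r_t\le \frac{K(X_t-m_{t-1})^2}{n_t\,m_{t-1}^{3/2}}\le K\sqrt{n_t}\,\frac{X_t}{M_{t-1}^{3/2}}+\frac K{n_t}.
$$

As $X_t=M_t-M_{t-1}\le1$, the series $\sum_tX_tM_{t-1}^{-3/2}$ is at most $K\int_{M_0}^\infty x^{-3/2}dx$. Thus $\sum_{t\le T}r_t=O(\sqrt T)$, uniformly over all texts.

The surprisal of $V_t$ is $\theta_tX_t+\log\sum_ve^{-\theta_te_t(v)}$. The second term lies in $[0,\log N]$ and has conditional mean $A(\theta_t)$. Summing (4) therefore gives

$$
T\log{\rm PPL}_T=n_TH(m_T)-t_0H(m_0)+\sum_{t\le T}r_t+Q_T,\tag{5}
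$$

where $Q_T$ is a mean-zero martingale with bounded increments. This proves both convergence claims, with an almost sure error of $O(T^{-1/2}\log T)$.

If $T\le Rt_0$, then $m_t\ge m_0/(1+R)$, so $r_t=O(1/n_t)$ uniformly in $t_0$. Because $\theta_t(m_{t-1}-\bar m)^+=0$, Equations (3) and (4) give

$$
\tilde{\mathrm E}[H(m_T)]=H(m_0)+\sum_{t\le T}\frac{\tilde{\mathrm E}[\Delta_tB_t]}{n_t}+O\Big(\frac T{t_0n_T}\Big).
$$

Insert this in the expectation of (5), and subtract the same identity for $\Delta\equiv0$. The result is (1). ∎

### A.2 One-token quantities

In this appendix and the next, we use $m$ instead of $h$ as the argument of $F$, $W$ and the one-token expectation.

As $\theta\to\infty$, both $\Gamma$ and $b$ converge almost surely, and their limits define $\mathrm E_m$ at $m=0$. There, $1-\Gamma$ is the indicator that the top token is red. On that event $b$ is the smallest green energy, which is positive.

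**The law of $b$.** Let $m>0$ and condition on the ranks of the green tokens. One of the two lists misses the top token. Adding $x$ to all energies in that list changes $b$ by $\pm x$. Hence the level sets of $b$ are Lebesgue null, and $b$ has no atoms.

The conditional support of $b$ is a continuous image of the simplex of energies, so it is an interval containing $0$. Moreover, $b<0$ if the best tokens are green and $b>0$ if the worst are. The unconditional support is therefore an interval with $0$ in its interior.

Since there are no atoms, the functions

$$
s(m,\tau)=\mathrm E_m[(1-\Gamma)\mathbf 1\{b\le\tau\}],\qquad c(m,\tau)=\mathrm E_m[(1-\Gamma)b\,\mathbf 1\{b\le\tau\}]
$$

are jointly continuous. Also $c(m,0)<0$, and $c(m,\cdot)$ increases strictly on the positive part of the support.

**The hard and KGW watermarks.** Both have the form $\Delta=\Gamma(1-\Gamma)w(\Gamma)$, with $w'\le-1/K$ on $(0,1]$. We have

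$$
\Gamma(1-\Gamma)b=\sum_{v\in\mathcal G,\,v'\notin\mathcal G}p(v)p(v')\big(e(v)-e(v')\big).
$$

Averaging over the green list for fixed energies gives

$$
\mathrm E[\Delta b\mid e]=\kappa\sum_{e(v)>e(v')}p(v)p(v')\big(e(v)-e(v')\big)\,\mathrm E\big[w(p(v)+P)-w(p(v')+P)\big].\tag{6}
$$

Here $P$ is the mass of $\gamma N-1$ tokens drawn uniformly without replacement from $\mathcal V\setminus\{v,v'\}$. Every term is positive if $\theta>0$, and zero if $\theta=0$.

**The neutral threshold.** For $0<m<\bar m$, Equation (6) gives $c(m,1)>0$. So $c(m,\cdot)$ has a unique zero $\tau^*(m)$ in $(0,1)$, which is continuous in $m$. We have $\beta^*=\theta\tau^*$ and $F(m)=s(m,\tau^*(m))$.

At $m=\bar m$ we have $c(\bar m,1)=0$. Hence $c(\bar m,\tau)<0$ for all $\tau\ge0$ below the top of the support. By continuity,

$$
F(m)\to1-\gamma\quad\text{as } m\uparrow\bar m.\tag{7}
$$

**A bound for all watermarks.** Define

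$$
\Lambda(m,\lambda)=\mathrm E_m[(1-\Gamma)(1-\lambda b)^+]+\lambda(m-\bar m)^+.
$$

This function is continuous on $[0,\infty)\times\mathbb R$ and convex in $\lambda$. Since $0\le\Delta_t\le1-\Gamma_t$, Equation (3) gives

$$
\tilde{\mathrm E}_t\big[Y_t-\gamma-\lambda(X_t-m_{t-1})\big]\le\Lambda(m_{t-1},\lambda)\quad\text{for all }\lambda.\tag{8}
$$

For $0<m<\bar m$, applying (8) to the neutral threshold shows that $\Lambda(m,\lambda)\ge F(m)$. Equality holds at $\lambda=1/\tau^*(m)$. Finally, $\Lambda(m,0)=1-\gamma$ for all $m$, and $\Lambda(0,\lambda)\to0$ as $\lambda\to\infty$.

### A.3 Convergence of the temperature

**Lemma 7.** *Suppose that $\tilde{\mathrm E}_t[X_t-m_{t-1}]=d(m_{t-1})$ for a drift $d$ that is continuous on $(0,1]$.*

1. *Almost surely, $m_t$ converges to $0$ or to a zero of $d$.*
2. *If $d(a)>0>d(a')$ with $a<\min(a',\bar m)$, the limit lies in $(a,a')$ with positive probability. If $d<0$ on some interval $(0,a]$, the limit is $0$ with positive probability.*
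3. *If $\liminf_{m\to0}d(m)/m>0$, the limit is almost surely positive. If $d(m)/m\to-\rho\in(-1,0)$, then $m_T=T^{-\rho+o(1)}$ almost surely on $\{m_t\to0\}$.*

*Proof of 1.* The increments of $m_t$ are $d(m_{t-1})/n_t$ plus those of a convergent martingale. If $m_t$ does not converge, it crosses some interval infinitely often in both directions, with steps tending to zero. By continuity, there is a subinterval on which $d\ge0$ throughout or $d\le0$ throughout. Crossing it against the drift requires a martingale fluctuation of fixed size, which occurs only finitely often. So $m_t$ converges. A positive limit with $d\ne0$ is impossible because $\sum1/n_t=\infty$.

*Proof of 2.* Green tokens never lose probability. At each step, both $X_t=0$ and $X_t>\bar m$ therefore have positive conditional probability. For any $z\in(0,\bar m)$, such steps can bring $n_t(m_t-z)$ into $[-1,1]$ and keep it there. So for every sufficiently large $t$, we have $|m_t-z|\le1/n_t$ with positive probability.

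For the first claim, take $z\in(a,\min(a',\bar m))$. Choose a strip $[a,a+r]$ below $z$ on which $d>0$, and a strip $[a'-r,a']$ above $z$ on which $d<0$. By Doob's inequality, with probability at least $1/2$ the martingale moves by less than $r/4$ after a late time $t$. In that case neither strip is crossed.

For the second claim, take $z<a/4$. The process is a nonnegative supermartingale until it exceeds $a$. Once it is below $a/2$, it stays in $(0,a]$ with probability at least $1/2$. By part 1, it then tends to $0$.

*Proof of 3.* We use the conditional Borel–Cantelli lemma (Freedman, 1973). It states that for adapted, nonnegative, uniformly bounded $Z_t$, almost surely $\sum_{t\le T}Z_t\sim\sum_{t\le T}\tilde{\mathrm E}_tZ_t$ on the event that the latter sum diverges.

On $\{m_t\to0\}$, either hypothesis gives $\tilde{\mathrm E}_tX_t\ge m_{t-1}/K\ge M_0/(Kn_{t-1})$ for large $t$. Hence $M_t\to\infty$. Now take $Z_t=X_t/M_{t-1}$, which is bounded and tends to zero. Then

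$$
\log\frac{M_T}{M_0}=\sum_{t\le T}\log(1+Z_t)\sim\sum_{t\le T}\frac{1+d(m_{t-1})/m_{t-1}}{n_{t-1}}.
$$

Under the first hypothesis, this contradicts $M_T\le n_T$. Under the second, it gives $\log M_T\sim(1-\rho)\log T$. ∎

## Appendix B. Derivation of the optimal trade-offs

### Intuitive argument

The pair $(m_t,g_t)$ is essentially a running average, so it moves toward the point that the current watermark delivers for one token. The temperature stands still only if that point has energy $m_t$, which is neutrality. Among the pairs that can be reached at a prescribed time, no one-token point may pull a boundary point outward. This is the tangency condition (2). The proofs below do not rely on this picture.

### Formal proof of Theorem 2

Let $m^*=H^{-1}(h)$. By Proposition 1, statements about perplexity are equivalent to statements about $m_T$.

*Part 1.* In state $m$, the thermostat makes the expected energy equal to the point nearest to $m^*$ in the interval

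$$
\min(m,\bar m)+\big[c(m,0),\,c(m,1)\big].
$$

The drift is therefore continuous, positive for $m<m^*$ and negative for $m>m^*$. It has a positive limit at $m=0$. By Lemma 7, $m_t\to m^*$.

Eventually $c(m_{t-1},\tau_t)=m^*-m_{t-1}$, so $\tau_t\to\tau^*(m^*)$. Hence $\tilde{\mathrm E}_t\Delta_t\to F(m^*)$, and $g_T\to F(m^*)$ by (3).

*Part 2.* If $m_t\to m\in(0,\bar m)$, then $T^{-1}\sum_{t\le T}(X_t-m_{t-1})\to0$. The martingale parts of $\sum X_t$ and $\sum Y_t$ are $o(T)$. Summing (8) thus gives $\limsup g_T\le\Lambda(m,\lambda)$ for all $\lambda$ simultaneously. Take $\lambda=1/\tau^*(m)$.

*Part 3.* Fix $y>\sup_{m\le m^*}F(m)$. For each $m\in[0,m^*]$, including $m=0$, some $\lambda$ satisfies $\Lambda(\cdot,\lambda)<y$ near $m$. Combine finitely many of these values with a smooth partition of unity. By convexity, this gives a smooth function $\lambda(\cdot)$ on $[0,1]$ with $\Lambda(m,\lambda(m))\le y$ on a neighborhood of $[0,m^*]$.

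Let $U$ be a primitive of $\lambda(\cdot)$. By Taylor's theorem,

$$
\sum_{t\le T}\frac{\lambda(m_{t-1})(X_t-m_{t-1})}{n_t}=U(m_T)-U(m_0)+O(1)=O(1).
$$

Divide (8) by $n_t$ and sum. On the event $\limsup m_t\le m^*$, the sums

$$
\sum_{t\le T}\frac{Y_t-\gamma-y}{n_t}
$$

are then almost surely bounded above. If $\liminf g_T>y$, summation by parts would make them tend to $+\infty$. Hence $\liminf g_T\le y$. Let $y$ decrease to the supremum along a sequence. ∎

### Formal proof of Theorem 3

Because $H'=\theta$ and $B=\theta b$, Equation (2) reads $W(m)=\Lambda(m,W'(m))$. By Proposition 1, the perplexity condition in the definition of $W$ says that $m_T\to m$ in probability. By Theorem 2, $0\le F\le W\le1-\gamma$. Call a locally Lipschitz function $U$ a *supersolution* if $U\ge\Lambda(m,U')$ almost everywhere.

**Step 1: $W$ is a supersolution.** Let $[m-r,m+r]\subset(0,\bar m)$. Suppose that in every state in this interval, some shift gives expected energy exactly $x$ and expected shift at least $y$. Then

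$$
W\big(m+\eta(x-m)\big)\ge(1-\eta)W(m)+\eta y\qquad\text{for }0<\eta<r/2.\tag{9}
$$

To see this, use a nearly optimal watermark for target $m$ on the first $\lfloor(1-\eta)T\rfloor$ tokens, and these shifts on the rest. In the second stage the state moves by at most $\eta+o(1)$, so with probability tending to one it stays in the interval. The martingale law of large numbers gives (9).

Mixtures of the thresholds $\tau=0$ and $\tau=1$ realize every drift in $[c(m,0),c(m,1)]$. On a compact subinterval of $(0,\bar m)$, these ranges contain a fixed neighborhood of zero. Locally, we can therefore apply (9) with one small $r$, with $x=m\pm r$ and with $y=0$. This gives $W(m\pm\eta r)\ge W(m)-\eta$, so $W$ is locally Lipschitz.

Now let $\lambda=W'(m)$ exist. Let $d$ and $y$ be the drift and the expected shift, at $m$, of the rule $(1-\Gamma)\mathbf 1\{\lambda b\le1\}$. Both depend continuously on the state, and $y-\lambda d=\Lambda(m,\lambda)$.

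Use this rule with weight $1-\varepsilon$, and a mixture of $\tau=0$ and $\tau=1$ with weight $\varepsilon$. In all states close enough to $m$, the mixture can be chosen to make the expected energy exactly $m+(1-\varepsilon)d$. The expected shift there is at least $(1-\varepsilon)y-\varepsilon$. Apply (9), and let first $\eta\to0$ and then $\varepsilon\to0$. We obtain $W(m)+\lambda d\ge y$, that is, $W(m)\ge\Lambda(m,W'(m))$.

**Step 2: every supersolution is an upper bound.** Let $U$ be a supersolution. We show that for every small $\varepsilon>0$, uniformly over watermarks,

$$
\mathrm P\big[m_T<\bar m\ \text{ and }\ g_T>U(m_T)+4\varepsilon\big]\to0.\tag{10}
$$

This implies $W\le U$.

We first modify $U$ near the endpoints. Note that $U\ge F\ge0$. For $\lambda>0$, we have $(1-\lambda b)^+\le\mathbf 1\{b\le1/\lambda\}+\lambda b^-$ and $(1-\Gamma)b^-\le\langle e\rangle$. Hence

$$
\Lambda(m,\lambda)\le s(m,1/\lambda)+\lambda m\qquad\text{for }m\le\bar m.
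$$

By dominated convergence, $s(m,\tau)\to0$ as $(m,\tau)\to(0,0)$. For a large $\lambda>1/\bar m$, the line $\ell(m)=\varepsilon/2+\lambda m$ is thus a supersolution on $(0,1/\lambda)$. It exceeds $1$ beyond that interval. Put

$$
\hat U=\min\{U+\varepsilon,\ \ell,\ 1-\gamma\}.
$$

This function equals $\ell$ near $0$. By (7), it equals $1-\gamma$ near $\bar m$, and we extend it by that constant. It is globally Lipschitz. It is also a supersolution, because almost everywhere its value and derivative agree with those of one of the three functions.

Average $\hat U$ against a smooth kernel supported on a short interval to the right of $m$. By Jensen's inequality and the uniform continuity of $\Lambda$ on compact sets, we obtain a smooth function $\bar U\le\hat U+\varepsilon$ with $\Lambda(m,\bar U')\le\bar U+\varepsilon$ on $[0,1]$. Taylor's theorem gives

$$
n_t\bar U(m_t)-n_{t-1}\bar U(m_{t-1})=\bar U(m_{t-1})+\bar U'(m_{t-1})(X_t-m_{t-1})+O(1/n_t).
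$$

By (8), the process $tg_t-n_t\bar U(m_t)$ has bounded increments with conditional means at most $\varepsilon+O(1/n_t)$. Hence $g_T\le\bar U(m_T)+2\varepsilon$ with probability tending to one. This proves (10).

**Step 3: equality.** Let $\lambda=W'(m)$ exist and fix a small $\eta>0$. Take watermarks with $m_T\to m$ in probability and $\mathrm P[g_T\ge W(m)-\eta^2]\to1$. Put $T'=\lfloor(1-\eta)T\rfloor$. The following estimates hold with probability tending to one.

Between $T'$ and $T$, the state is within $2\eta$ of $m$. By (10) with $U=W$,

$$
g_{T'}\le W(m)-\lambda(m-m_{T'})+o(\eta).
$$

Also, $T^{-1}\sum_{T'<t\le T}(X_t-m_{t-1})=m-m_{T'}+O(\eta^2)$. Summing (8) over $T'<t\le T$ therefore gives

$$
g_T\le(1-\eta)g_{T'}+\eta\Lambda(m,\lambda)+\lambda(m-m_{T'})+o(\eta).
$$

Together these yield $\eta W(m)\le\eta\Lambda(m,\lambda)+o(\eta)$. Letting $\eta\to0$ gives the reverse of the inequality in Step 1. ∎

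## Appendix C. Low temperatures and fixed watermarks

### C.1 The low-temperature limit

**Lemma 8.** *For fixed $\beta\ge0$, as $\theta\to\infty$,*

$$
m\sim\frac{\pi^2f(0)}{12\,\theta^2},\qquad h\sim\frac{\pi^2f(0)}{6\,\theta},\qquad \theta S_\beta\to\kappa f(0)L'(\beta),\qquad \theta C_\beta\to\kappa f(0)J(\beta).
$$

*Proof.* The integrands that define $\theta m$, $h$, $S_\beta$ and $C_\beta$ are bounded uniformly in $\theta$. This follows from $0\le\theta\langle e\rangle\le\log N$ and $(1-\Gamma)B\ge-\theta\langle e\rangle$.

The event $\theta e_{(3)}\le\theta^{1/4}$ has probability $O(\theta^{-3/2})$, and is empty if $N=2$. We may therefore discard it. Write $x=\theta e_{(2)}$ and $\sigma(x)=1/(1+e^{-x})$. Below, *negligible* means uniformly $O(\theta^{-2})$.

Up to negligible errors, $\theta\langle e\rangle=x\sigma(-x)$ and the entropy is $x\sigma(-x)+\log(1+e^{-x})$. The variable $x$ has density $f(x/\theta)/\theta$. Both $x\sigma(-x)$ and $\log(1+e^{-x})$ have integral $\pi^2/12$ over $(0,\infty)$. Dominated convergence gives the first two claims.

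For the other two, first let $x>\theta^{1/8}$. If the top token is green, then $1-\Gamma$ and $(1-\Gamma)B$ are negligible. If it is red, then $B\ge x-o(1)>\beta$.

Now let $x\le\theta^{1/8}$. Each token below the second has weight at most $\exp(\theta^{1/8}-\theta^{1/4})$ relative to the second. There are four cases for the top two tokens.

- If both are green, the contribution is negligible.
- If both are red, then $B\ge\theta^{1/4}-\theta^{1/8}-o(1)>\beta$.
- If only the first is green, then $(1-\Gamma,B)=(\sigma(-x),-x)$ up to negligible errors.
- If only the second is green, then $(1-\Gamma,B)=(\sigma(x),x)$ up to negligible errors.

The last two colorings each have probability $\kappa$, independently of the energies. The errors change $\mathbf 1\{B\le\beta\}$ only with probability $O(\theta^{-3})$. So $\theta S_\beta$ and $\theta C_\beta$ tend to $\kappa f(0)$ times $\int_{-\infty}^\beta\sigma(x)\,dx$ and $\int_{-\infty}^\beta x\sigma(x)\,dx$, respectively. ∎

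### C.2 Proofs of Theorems 4 and 5

*KGW.* By (3) and (6), the drift is continuous, positive on $(0,\bar m)$, and equal to $\bar m-m$ for $m\ge\bar m$. Keep only the pair of top two tokens in (6). For large $\theta$, this gives

$$
d(m)\ge K^{-1}\,\mathrm E\big[e_{(2)}e^{-\theta e_{(2)}}(1-e^{-\theta e_{(2)}})\big]\ge K^{-1}\theta^{-2}.
$$

Thus $\liminf_{m\to0}d(m)/m>0$. By Lemma 7, $m_t\to\bar m$ almost surely. Proposition 1 now gives Theorem 4. ∎

*OPT.* By Lemma 8, $C_\beta(h)$ has the sign of $J(\beta)$ for fixed $\beta\ne\beta_c$ and small $h$. Hence $\beta^*(h)\to\beta_c$ as $h\to0$. As $h\to\log N$, we have $\beta^*\le\theta\to0$. Since $\beta^*$ is continuous, $\beta_c\le\beta_{\max}<\infty$.

On $(0,\bar m)$ the drift is $C_\beta/\theta$, which has the sign of $\beta-\beta^*$. For $m\ge\bar m$ it is $\bar m-m$. Near $\bar m$, OPT is the hard watermark, so the drift is continuous there. Lemma 8 gives

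$$
\lim_{m\to0}\frac{d(m)}m=\frac{12\kappa J(\beta)}{\pi^2}=-2\alpha>-\tfrac12.
$$

Convergence now follows from Lemma 7 and Proposition 1. We check the four statements in turn.

1. For $\beta<\beta_c$ the drift is negative near $0$, so freezing has positive probability. On that event $m_T=T^{-2\alpha+o(1)}$. By Lemma 8, both $H(m_T)$ and $\tilde{\mathrm E}_T\Delta_T$ then equal $T^{-\alpha+o(1)}$. The errors in passing to $\log{\rm PPL}_T$ and $g_T$ are $O(T^{-1/2}\log T)$, which is smaller because $\alpha<1/4$.
2. For $\beta>\beta_c$ the displayed limit is positive, so Lemma 7 excludes freezing.
3. The drift is positive just below $\bar m$ and negative above it, so melting has positive probability. For $\beta>\beta_{\max}$, freezing is excluded and $\bar m$ is the only zero of the drift.
4. An interior limit is a zero of the drift. Hence $\beta^*(h_\infty)=\beta$ and $g_T\to S_\beta(h_\infty)=F(h_\infty)$. If $\beta_c<\beta<\beta_{\max}$, the drift is positive near $0$ and negative at some $a'<\bar m$. The second part of Lemma 7 applies. ∎

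*Two examples.* For $N=2$, extending $f$ by zero, we have exactly

$$
C_{\beta_c}=\frac\kappa\theta\int_0^\infty\psi(x)f(x/\theta)\,dx,\qquad \psi(x)=x\sigma(x)\mathbf 1\{x\le\beta_c\}-x\sigma(-x).
$$

The function $\psi$ has integral zero, is positive on $(0,\beta_c)$ and is negative beyond $\beta_c$. If $f$ is nonincreasing, then $C_{\beta_c}\ge0$ at all temperatures, so $\beta_{\max}=\beta_c$. If instead $f(x)\propto1+x$ on $[0,1]$, then $C_{\beta_c}<0$ for large $\theta$, because $\int_0^\infty x\psi(x)\,dx<0$. In that case $\beta_{\max}>\beta_c$.

### C.3 Proof of Theorem 6

The slope of $F$ follows from Lemma 8, the convergence $\beta^*\to\beta_c$ and the monotonicity of $S_\beta$ in $\beta$.

**Comparison of the slopes.** For $\beta>0$, we have $L(\beta)<\pi^2/6+\beta^2/2$ and $L'(\beta)>\beta$. Hence $J(\beta)>\beta^2/2-\pi^2/6$. It follows that $\beta_c^2/2<\pi^2/6$, and so

$$
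L(\beta_c)<\pi^2/3\le L(\beta_\kappa).
$$

Thus $\beta_\kappa>\beta_c$. The function $L(\beta)/\beta$ has derivative $J(\beta)/\beta^2$, which is positive beyond $\beta_c$. Therefore $L(\beta_\kappa)/\beta_\kappa>L(\beta_c)/\beta_c=L'(\beta_c)$, which is the strict inequality in the theorem.

**Upper bound on $W$.** Fix $0<\beta<\beta_\kappa$. By Lemma 8, there is $h_1>0$ such that for $h\le h_1$,

$$
\mathrm E_h[(1-\Gamma)(1-B/\beta)^+]=S_\beta-\frac{C_\beta}\beta\le\frac h\beta,\qquad \mathrm E_h[(1-\Gamma)B^-]=-C_0\le\frac h2.
$$

Let $U(h)=h/\beta+(h/h_1)^2$. Then

$$
(1-U'B)^+\le(1-B/\beta)^++2hh_1^{-2}B^-,
$$

so $U$ is a supersolution on $(0,h_1)$. Since $U>1$ for $h\ge h_1$, the function $\min(U,1-\gamma)$ is a supersolution on $(0,\log N)$. Theorem 3 gives $\limsup_{h\to0}W(h)/h\le1/\beta$. Let $\beta\uparrow\beta_\kappa$.

**Lower bound on $W$.** Take $\beta=\beta_\kappa$ and $a<1/\beta$. By Lemma 8, $h+C_\beta\sim\beta S_\beta$, and $C_\beta/h$ has a positive limit. Equation (2) implies $W\ge S_\beta-W'C_\beta$ almost everywhere. For $Z(h)=W(h)-ah$, we thus have

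$$
Z+C_\beta Z'\ge S_\beta-a(h+C_\beta)\ge0
$$

almost everywhere on some interval $(0,h_2]$ on which $C_\beta>0$. So the function

$$
Z(h)\exp\Big(-\int_h^{h_2}\frac{dx}{C_\beta(x)}\Big)
$$

is nondecreasing. It tends to $0$ as $h\to0$, because $Z$ is bounded and the integral diverges. Hence $Z\ge0$ on $(0,h_2]$. Letting $a\uparrow1/\beta_\kappa$ completes the proof. ∎
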